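\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sig}{\operatorname{sig}}

\title{Truthful Generalized Linear Models with\\ Unverifiable and Arbitrarily Heavy-Tailed Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an analyst who fits a Generalized Linear Model (GLM) to the reports of $n$ agents who have a cost for privacy and may lie. The mechanisms of Qiu, Liu and Wang for this problem need covariates that the analyst can verify and that are sub-Gaussian or, for linear regression, have four moments. We remove both requirements. In the first part, agents may misreport their whole record, and the covariates need no finite moment. For every canonical GLM with natural parameter space $\R$ we give a mechanism such that: (1) it is $\eps$-jointly differentially private on every input; (2) for all but an $\alpha$-fraction of agents, truthful reporting is an approximate Bayes Nash equilibrium and, under a nondegeneracy condition on the prior, lies of size at least $\Delta$ that could affect the estimate are strictly unprofitable, which gives an exact equilibrium on finite data universes; (3) its squared error is $O(d/n+d^2/(n\eps)^2+\alpha^2)$, with $k\log(ed/k)$ replacing $d$ for $k$-sparse parameters; (4) it is ex post individually rational for the same agents; (5) it pays each agent $O(\Delta^{-2})$ times the threshold privacy cost. In the second part we show that the first two error terms and the budget are optimal up to constants. In particular, for logistic regression with $d$ binary covariates, being unable to verify the covariates multiplies the cost of truthful reporting by $\Theta(d)$.
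\end{abstract}

\section{Introduction}

Surveys that are analyzed with Generalized Linear Models (GLMs) often ask for sensitive information. A respondent who cares about privacy may answer falsely, and the analyst usually cannot check. The analyst therefore needs a private estimator, to keep the harm of an honest answer small, and a payment rule that makes the honest answer worth that harm.

Qiu, Liu and Wang~\cite{QLW} initiated the study of this problem for GLMs, following Cummings, Ioannidis and Ligett~\cite{CIL} for linear regression. Their results restrict the covariates in two ways. First, an agent may lie about her response only. Yet covariates such as income or drug use are as sensitive, and as hard to check, as responses. Second, covariates must be sub-Gaussian. They relax this to four moments for linear regression and leave heavy-tailed GLMs open. They also ask for a stronger incentive guarantee than approximate equilibrium. Our contributions are as follows.

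\begin{itemize}
\item In the first part we let agents misreport both covariates and responses, and we make no moment assumption. In fixed dimension, every covariate distribution under which the parameter is identifiable is allowed. Suppose agent $i$ has privacy cost at most $c_iF(\eps)$, and $c_i\le\tau$ except with probability $\alpha$. Let the parameter be $k$-sparse and put $m=k\log(ed/k)$, so that $m=d$ in the dense case. Our mechanism has these properties.
\begin{enumerate}
\item It satisfies pure $\eps$-joint differential privacy.
\item Its mean squared error is $O\big(\frac mn+\frac{m^2}{n^2\eps^2}+\alpha^2\big)$.
\item Truthful reporting by the agents with $c_i\le\tau$ is an $O(\tau F(\eps))$-Bayesian Nash equilibrium. If the prior is spread out near the origin and $n$ is large, such an agent strictly loses from any lie of size at least $\Delta$ that could affect the estimate, even if the lie erases her privacy cost. On a finite data universe this gives an exact equilibrium with the error above.
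\item Every agent with $c_i\le \tau$ has nonnegative utility in every outcome.
\item The total payment is always $O(n\tau F(\eps)/\Delta^2)$.
\end{enumerate}
For fixed $d$ and $\Delta$ and the cost $F(\eps)=\eps^4$ used in~\cite{QLW}, we obtain error $O(1/n)$ with $\eps=n^{-1/2}$ and budget $O(\log n/n)$. The error rates stated in~\cite{QLW} are slower than $n^{-1/3}$, $n^{-1/2}$ and $n^{-1/4}$ for linear, logistic and Poisson regression, and slower than $n^{-1/36}$ for heavy-tailed linear regression.

\item In the second part we prove matching lower bounds. Deterring lies of size $\Delta$ costs $\Omega(n\tau F(\eps)/\Delta^2)$. For logistic regression on $\{\pm1\}^d$, the least budget that makes truthful reporting a best response is $\Theta(n\tau F(\eps))$ with verified covariates and $\Theta(dn\tau F(\eps))$ without.
\end{itemize}
Proofs are in the Appendix.

\section{Related work}

Ghosh and Roth~\cite{GR} introduced the purchase of data from privacy-sensitive agents. Ghosh et al.~\cite{GLRS} combined peer prediction~\cite{MRZ} with joint differential privacy and obtained an exact equilibrium for one unverifiable bit per agent. Wang, Ying and Zhang~\cite{WYZ} prove payment lower bounds for binary signals. The work closest to ours is~\cite{CIL,QLW} and the extension to sparse linear regression by Zhu et al.~\cite{Zhu}. The last has approximate privacy, sub-Gaussian data, and error of order $(\alpha^2n+1/n)k/\eps^2$ up to logarithms. All three assume verified covariates and establish approximate equilibria. From them we take the threshold strategy and the device of scoring each half of the agents against a private estimate from the other half.

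Chen, Shen and Zheng~\cite{CSZ}, building on Kong and Schoenebeck~\cite{KS}, let agents misreport entire datasets, and ask that a report which changes the posterior be paid less. Their payments are computed from the peers' raw reports, and there is no privacy. Our score is in the spirit of these variational payments and of noise-contrastive estimation~\cite{GH}. What we add is a margin in terms of the record itself, which holds against a private and biased reference and has the optimal order.

Our estimator is assembled from known ideas: conditionally unbiased bounded-influence equations~\cite{KSC}, regression depth~\cite{RH}, the small-ball method~\cite{Men}, and the exponential mechanism~\cite{MT} with a smoothed score~\cite{AD}. Depth and one-dimensional robust statistics are used for private regression in~\cite{CM,LKO}. Reductions from robustness to privacy~\cite{AUZ,HKMN} give near-optimal rates under pure privacy, for instance for sparse Gaussian linear regression~\cite{AUZ}. Rates for GLMs under approximate privacy are in~\cite{CWZ}. These papers do not consider incentives.

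\section{Preliminaries}

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\clip(a)=\max\{-1,\min\{a,1\}\}$, and $\sig(a)=1/(1+e^{-a})$. Positive constants $c,C$ may change from line to line.

\subsection{Problem Setting}

There are $n\ge2$ agents. Agent $i$ holds a record $D_i=(x_i,y_i)$ in a known closed universe $\mathcal D=\mathcal X\times\mathcal Y\subseteq\R^d\times\R$. The covariates are i.i.d.\ from an unknown distribution $\mathcal F$ and independent of the parameter $\theta^*$. Given $x_i$ and $\theta^*$, the response has law
\begin{equation}\label{eq:glm}
\exp\{y\ip{x_i}{\theta^*}-A(\ip{x_i}{\theta^*})\}\,\nu(dy),\qquad A(a)=\log\int e^{ya}\,\nu(dy).
\end{equation}
Here $\nu$ is a known probability measure with mean zero and support $\mathcal Y$, it is not a point mass, and $A$ is finite on $\R$. So $A$ is analytic and strictly convex, with $A(0)=A'(0)=0$. The model of~\cite{QLW}, which has a scale $\phi$, takes this form after the substitution $y\mapsto(y-A'(0))/\phi$. The family is \emph{symmetric} if $A$ is even.

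\begin{assumption}\label{as:theta}
The parameter $\theta^*$ is drawn from a known prior on $\Theta=\{\theta:\|\theta\|\le\tau_\theta,\ \|\theta\|_0\le k\}$, where $1\le k\le d$.
\end{assumption}

Let $m=k\log(ed/k)$ and let $V$ be the set of unit vectors with at most $2k$ nonzero entries. We fix a scale $s\in(0,1]$, to be thought of as the typical size of one coordinate of $\theta^*$. It is a constant in fixed dimension, and $d^{-1/2}$ for the uniform prior on the unit ball.

\begin{assumption}\label{as:x}
There is a known $L\ge1$ such that $\mathcal Y\cap(-L,L)$ has at least two points and, for all $\theta\in\Theta$ and $v\in V$,
\[
\PP_{x\sim\mathcal F}\big(\|x\|\le L/s,\ |\ip x\theta|\le L,\ |\ip xv|>1/L\big)\ge 1/L .
\]
\end{assumption}

This places no restriction on the tails of $\mathcal F$. For strict incentives some condition on the prior is also needed, since under a point mass an agent's record says nothing about her peers.

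\begin{definition}[Spread prior]
The prior is \emph{$b_0$-spread} if, for every subspace of dimension $\min\{d,2\}$, the projection of $\theta^*/s$ onto it has expected norm at most $1/b_0$, and its law dominates $b_0$ times Lebesgue measure on the unit ball of that subspace.
\end{definition}

\begin{lemma}\label{lem:ex}
\textup{(i)} If $\mathcal F$ is not concentrated on a hyperplane through the origin, Assumption~\ref{as:x} holds for all large $L$.
\textup{(ii)} If $s\le d^{-1/2}$, and $\E\ip xv^2\ge\kappa_2>0$ and $\E\ip xv^4\le R_1$ for all unit $v$, it holds with $L$ depending only on $\kappa_2,R_1,\tau_\theta,\nu$.
\textup{(iii)} A prior whose density is bounded below near the origin is spread for every small $s$. For $d\ge2$, the uniform prior on the unit ball is $\frac1{11}$-spread with $s=d^{-1/2}$.
\end{lemma}

Part (ii) covers both covariate assumptions of~\cite{QLW}. Agent $i$ may send any report $\hat D_i\in\mathcal D$. Our upper bounds also hold with \emph{verified covariates}, where only the reports in $\{x_i\}\times\mathcal Y$ are available to her. A mechanism maps the reports to an estimate $\bar\theta$ and payments $\pi_1,\dots,\pi_n\ge0$.

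\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS,KPRU}]
An algorithm is \emph{$\eps$-differentially private} (DP) if changing one input record changes the probability of any event by a factor of at most $e^\eps$. A mechanism is \emph{$\eps$-jointly differentially private} (JDP) if, for every $i$, this holds for changes of $\hat D_i$ and events determined by $(\bar\theta,\pi_{-i})$.
\end{definition}

The random JDP of~\cite{QLW} is weaker, as it may fail on unlikely datasets.

\subsection{Utilities of Agents}

Agent $i$ has a private cost coefficient $c_i\ge0$ and utility $\pi_i-f_i(c_i,D_i,\hat D_i)$. We use the cost model of~\cite{QLW} in the following form, with the dependence on the report made explicit.

\begin{assumption}\label{as:cost}
In an $\eps$-JDP mechanism, $f_i$ is a measurable function with values in $[0,c_iF(\eps)]$, where $F>0$ is known. Given $\theta^*$, the types $(D_i,c_i)$ are i.i.d. The law of $c_i$ given $D_i$ does not depend on $\theta^*$, and $\PP(c_i>\tau\mid D_i)\le e^{-\lambda\tau}$ for all $\tau>0$.
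\end{assumption}

The analyst does not know $f_i$, and a lie may save the entire privacy cost. We fix a threshold $\tau>0$ and write $\alpha=e^{-\lambda\tau}$.

\subsection{Truthful Mechanisms}

A strategy maps an agent's type to a report, possibly with independent randomization. A \emph{threshold strategy} reports $D_i$ when $c_i\le\tau$ and is arbitrary otherwise.

\begin{definition}[Equilibrium]
A profile of threshold strategies is an \emph{$\eta$-Bayesian Nash equilibrium} if no agent with $c_i\le\tau$ can raise her expected utility, given her type, by more than $\eta$. A profile is an \emph{exact equilibrium} if every type of every agent, including those with $c_i>\tau$, plays a best response.
\end{definition}

The first notion is the one established in~\cite{CIL,QLW,Zhu}. It is weak by itself, because a flat payment already gives $\eta=\tau F(\eps)$. We will therefore also bound the size of a profitable lie.

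\begin{definition}[Size of a lie]
For records $t=(x,y)$ and $t'=(x',y')$ let $\rho(t,t')=\min\{1,\ s\|x-x'\|+|y-y'|\}$. For a symmetric family, $\rho(t,t')$ is the smaller of the values of this expression at $t'$ and $-t'$.
\end{definition}

In a symmetric family $t$ and $-t$ have the same likelihood, so they induce the same beliefs. Our estimator treats them identically.

A mechanism is \emph{$\eta$-accurate} if $\E[\|\bar\theta-\theta^*\|^2\mid\theta^*]\le\eta$ for every $\theta^*\in\Theta$. It is \emph{individually rational} for an agent if her expected utility is nonnegative. Its \emph{budget} is $\mathcal B=\sum_i\E\pi_i$.

\section{Generalized Linear Models with Unverifiable Covariates}

Assumptions~\ref{as:theta}--\ref{as:cost} hold throughout this section.

\subsection{Main Idea}

Extreme records cause two difficulties. They have large influence on the estimate, and two of them can induce almost the same beliefs, so that payments barely distinguish them. We therefore use only the records in the window
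\[
\W=\{(x,y)\in\mathcal D:\ 1/(2L)\le\|x\|\le 2L/s,\ |y|\le2L\}.
\]
Let $w(x,y)=w_1(\|x\|)w_2(y)$. Here $w_1$ is $1$ on $[1/L,L/s]$ and $0$ outside $(1/(2L),2L/s)$, $w_2$ is $1$ on $[-L,L]$ and $0$ outside $(-2L,2L)$, and both interpolate linearly. Downweighting responses would normally cause bias. However, a reweighted exponential family is again an exponential family. With $B(a)=\log\int w_2(y)e^{ya}\nu(dy)$ we have
\begin{equation}\label{eq:unbiased}
\E\big[w(x,y)\big(y-B'(\ip x{\theta^*})\big)\,\big|\,x,\theta^*\big]=0,\qquad |B'|\le2L,\qquad 0<B''\le4L^2 .
\end{equation}
For a list $D=(t_1,\dots,t_N)$ of records, we measure the largest violation of this equation in any direction:
\begin{gather*}
\psi_{\theta,v}(x,y)=\frac{w(x,y)}{4L}\clip(\ip xv)\big(y-B'(\ip x\theta)\big),\\
S(\theta;D)=\max_{v\in V}\frac1N\sum_{i=1}^N\psi_{\theta,v}(t_i),\qquad
\tilde S(\theta;D)=\min_{\theta'\in\Theta}\{S(\theta';D)+\|\theta-\theta'\|\}.
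\end{gather*}
We apply the exponential mechanism to the $1$-Lipschitz function $\tilde S$. Its base measure $\mu_k$ is the sum of the Lebesgue measures on the $\binom dk$ coordinate subspaces of dimension $k$.

We turn to payments. The rules of~\cite{CIL,QLW,Zhu} compare two predictions of the response at $x_i$, and they give no reason to report $x_i$ correctly. We instead score the whole posterior that a report implies. Fix a bandwidth $h>0$. Let $\tilde p$ and $\tilde q_t$ be the densities of $\theta+\mathcal N(0,h^2I)$ when $\theta$ follows the prior and the posterior given record $t$, respectively. Neither depends on $\mathcal F$. Define
\[
g_t=\frac{\tilde q_t}{\tilde q_t+\tilde p},\qquad
\Phi(t,z)=2-(1-g_t(z))^2-\int g_t^2\,\tilde p\ \in[0,2].
\]
This is the Brier score of $g_t$ as a classifier between the reference point $z$ and a draw from $\tilde p$. It is bounded however extreme the report is. The reference point will be the peers' private estimate plus Gaussian noise. That noise turns a small mean squared error into a small Hellinger distance, so that no report can exploit the fine structure of the estimator.

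\begin{mechanism}[Private GLM mechanism with unverifiable covariates]\label{mech}\leavevmode
\begin{enumerate}
\item Split the agents into two fixed groups of sizes $N_0=\lfloor n/2\rfloor$ and $N_1=\lceil n/2\rceil$, and collect their reports $\hat D^0,\hat D^1$.
\item For $b=0,1$, draw $\hat\theta^b$ with $\mu_k$-density proportional to $\exp(-\eps N_b\tilde S(\theta;\hat D^b)/4)$.
\item Output $\bar\theta=(\hat\theta^0+\hat\theta^1)/2$, and draw $Z_b\sim\mathcal N(\hat\theta^b,h^2I)$ for $b=0,1$.
\item Pay agent $i$ in group $1-b$ the amount $\pi_i=a_1+a_2\Phi(\hat D_i,Z_b)$, where $a_1=\tau F(\eps)$ and $a_2>0$.
\end{enumerate}
\end{mechanism}

Replacing one record outside $\W$ by another has no effect on the estimate. This suggests the following class of strategies.

\begin{definition}
A strategy is \emph{$u$-faithful} if, whenever $c_i\le\tau$, either $\rho(D_i,\hat D_i)\le u$ or both $D_i$ and $\hat D_i$ lie outside $\W$. It is \emph{faithful} if it is $0$-faithful. Reports are \emph{$\Delta$-separated} if $\rho(t,t')\notin(0,\Delta)$ whenever $t'$ is available to an agent holding $t$ and one of $t,t'$ lies in $\W$.
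\end{definition}

Every threshold strategy is faithful.

\subsection{Theoretical Analysis}

The constants in the next two lemmas depend only on $\nu$, $L$ and $\tau_\theta$.

\begin{lemma}[Sensitivity]\label{lem:sens}
For $\theta\in\Theta$ and $v\in V$, the function $\psi_{\theta,v}$ is bounded by $1$ in absolute value, vanishes outside $\W$, and satisfies $|\psi_{\theta,v}(t)-\psi_{\theta,v}(t')|\le C\rho(t,t')/s$. Changing one of $N$ records changes $\tilde S$ by at most $2/N$ at every point.
\end{lemma}

\begin{lemma}[Accuracy of the non-private score]\label{lem:score}
Fix $\theta^*\in\Theta$ and let $D$ consist of $N$ true records. There are $c_0\in(0,1]$ and a random variable $\mathcal E\ge0$ with $\E\mathcal E^2\le Cm/N$ such that $S(\theta^*;D)\le\mathcal E$ and $S(\theta;D)\ge c_0\|\theta-\theta^*\|-\mathcal E$ for all $\theta\in\Theta$.
\end{lemma}

The incentive analysis rests on the next lemma. Let $r=\inf\{s\|x\|:(x,y)\in\W\}\ge s/(2L)$. Let $\Lambda$ be an upper bound and a Lipschitz constant for $(y,a)\mapsto e^{ya-A(a)}$ on $\{y\in\mathcal Y,\ |y|\le3L,\ |a|\le3L\tau_\theta/s\}$. It is finite for every family, and independent of $s$ for the models in Section~\ref{sec:models}. Write $\|g\|_{\tilde p}^2=\int g^2\tilde p$.

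\begin{lemma}[Separation]\label{lem:sep}
Let the prior be $b_0$-spread. There are $h_0,\kappa>0$, depending only on $\nu,L,b_0,r,\Lambda$, such that with $h=h_0s$,
\[
\|g_t-g_{t'}\|_{\tilde p}\ge\kappa\,\rho(t,t')\qquad\text{for all }t\in\W,\ t'\in\mathcal D .
\]
\end{lemma}

For a sufficiently large $C_1=C_1(\nu,L,\tau_\theta)$, put
\[
\delta_u^2=C_1\Big(\frac mn+\frac{m^2}{n^2\eps^2}+\alpha^2+\frac{u^2}{s^2}\Big).
\]

\begin{theorem}[Privacy]\label{thm:priv}
Mechanism~\ref{mech} is $\eps$-JDP.
\end{theorem}

\begin{theorem}[Truthfulness]\label{thm:truth}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] For every prior, every profile of threshold strategies is an $\eta$-Bayesian Nash equilibrium with $\eta=\tau F(\eps)+3a_2\delta_0^2/h^2$.
\item[\textup{(b)}] Let the prior be spread, $h=h_0s$, $4\delta_0/(\kappa h)\le\Delta\le1$ and $a_2=8\tau F(\eps)/(\kappa\Delta)^2$. Then $\eta\le3\tau F(\eps)$. Moreover, let agent $i$ have $c_i\le\tau$ and record $t$, and let the others be faithful. If $\rho(t,t')\ge\Delta$ and one of $t,t'$ lies in $\W$, then reporting $t'$ instead of $t$ lowers her expected utility by at least $\tau F(\eps)\rho(t,t')^2/\Delta^2$.
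\item[\textup{(c)}] In the setting of \textup{(b)}, let reports be $\Delta$-separated. Then every best response to a faithful profile is faithful. If $\mathcal D$ is finite, or if covariates are verified and $\mathcal Y$ is finite, there is an exact equilibrium in faithful strategies.
\end{enumerate}
\end{theorem}

\begin{theorem}[Accuracy]\label{thm:acc}
Under any profile of $u$-faithful strategies, each of $\hat\theta^0$, $\hat\theta^1$ and $\bar\theta$ is $\delta_u^2$-accurate.
\end{theorem}

\begin{theorem}[Individual rationality]\label{thm:ir}
Every agent with $c_i\le\tau$ has nonnegative utility, for all reports and all random choices of the mechanism.
\end{theorem}

\begin{theorem}[Budget]\label{thm:budget}
The total payment never exceeds $n(\tau F(\eps)+2a_2)$. In the setting of Theorem~\ref{thm:truth}\textup{(b)} this is at most $(1+16\kappa^{-2})\,n\tau F(\eps)/\Delta^2$.
\end{theorem}

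We do not know how to run Step~2 in time polynomial in $d$. In the dense case it can be replaced by objective perturbation~\cite{CMS}.

\begin{lemma}[Convex variant]\label{lem:convex}
For $k=d$, Step~2 can be replaced by one smooth, strongly convex minimization per group and a projection onto $\Theta$. Theorems~\ref{thm:priv}--\ref{thm:budget} then hold with $\delta_u^2$ multiplied by $Cs^{-2}(1+(sd)^{-2})$. This factor is $O(1)$ in fixed dimension and $O(d)$ for $s=d^{-1/2}$.
\end{lemma}

\subsection{Implementation for Some Specific Models}\label{sec:models}

\begin{example}[Linear regression]
With noise variance $\sigma^2$ we have $\mathcal Y=\R$ and $A(a)=a^2/(2\sigma^2)$. The family is symmetric.
\end{example}
\begin{example}[Logistic regression]
Here $\mathcal Y=\{\pm1\}$ and $A(a)=\log\cosh a$, so $y$ has probability $\sig(2ya)$. The family is symmetric.
\end{example}
\begin{example}[Poisson regression]
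Here $y+1$ is the count and $A(a)=e^a-1-a$, so $e^{ya-A(a)}=\exp((y+1)a+1-e^a)$. The family is not symmetric.
\end{example}

In each example $e^{ya-A(a)}$ is bounded and Lipschitz over all $a\in\R$ and bounded $y\in\mathcal Y$, so $\Lambda$ does not depend on $s$. The first corollary covers these and all other families~\eqref{eq:glm}.

\begin{corollary}\label{cor:all}
Fix $d=k$ and any $\mathcal F$ not concentrated on a hyperplane through the origin. Let $F(\eps)=\eps^p$ with $p>1$. Choose $\beta\in[\frac12,1)$ with $p\beta>1$, and set $\eps=n^{-\beta}$ and $\tau=\log n/(2\lambda)$. For every prior, Mechanism~\ref{mech} with $h=1$ and $a_2=a_1$ is $n^{-\beta}$-JDP, and:
\begin{itemize}
\item threshold strategies, under which each agent is truthful with probability at least $1-n^{-1/2}$, form an $O(n^{-p\beta}\log n)=o(1/n)$-Bayesian Nash equilibrium;
\item the estimate is $O(n^{2\beta-2})$-accurate, which is $O(1/n)$ for $p>2$ and $\beta=\frac12$;
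\item the mechanism is individually rational for all agents with $c_i\le\tau$;
\item the budget is $O(n^{1-p\beta}\log n)=o(1)$.
\end{itemize}
Suppose also that the prior is spread, and let $0\le\gamma<\min\{1-\beta,(p\beta-1)/2\}$. For large $n$, Theorem~\ref{thm:truth}\textup{(b)} applies with $\Delta=n^{-\gamma}$, and the same conclusions hold with budget $O(n^{1-p\beta+2\gamma}\log n)=o(1)$. If all agents with $c_i\le\tau$ then switch to best responses to the threshold profile, the error is $O(n^{-2\gamma})$.
\end{corollary}

For $p=4$ one may take $\beta=\frac12$ and any $\gamma<\frac12$. A vanishing budget then deters lies that are only slightly larger than the statistical error.

\begin{corollary}\label{cor:discrete}
In the setting of Corollary~\ref{cor:all} with a spread prior, consider logistic or Poisson regression. Suppose that covariates are verified or that $\mathcal X\subseteq\mathbb Z^d$, and take $\Delta=s/L$. For large $n$, every best response to a faithful profile is faithful, and the budget is $O(n^{1-p\beta}\log n)$. For logistic regression with verified covariates or finite $\mathcal X\subseteq\mathbb Z^d$, there is an exact equilibrium with error $O(n^{2\beta-2})$.
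\end{corollary}

\begin{remark}
The cost exponent is $p=2$ in~\cite{CIL}, $p=3$ in~\cite{Zhu}, and $p=4$ or $p=9$ in~\cite{QLW}. We also note that the logistic rate stated in the arXiv version of~\cite{QLW} does not hold for the estimator given there. Take $d=1$, uniform $x_i\in\{\pm1\}$, $\theta^*=\frac12$ and $\tau_\theta=1$. Before a vanishing noise is added, that estimator equals $\operatorname{artanh}(1-\eps')\cdot\frac1n\sum_ix_iy_i$ with $\eps'\to0$. The average tends to $\tanh\frac12$, so the product diverges and the projected output tends to $1$. Identity~\eqref{eq:unbiased} is what avoids this bias here.
\end{remark}

\section{Lower Bounds for Logistic Regression}

In this section the model is logistic, $d\ge2$, $\tau_\theta=1$ and $s=d^{-1/2}$. Covariates are uniform on $\mathcal X$, which is the sphere of radius $\sqrt d$ or the cube $\{\pm1\}^d$. The coefficients $c_i$ are exponential with rate $\lambda$ and independent of everything else. The privacy cost is $c_iF(\eps)$ if $\rho(D_i,\hat D_i)=0$, and $0$ otherwise. The analyst may know all of this. By Lemma~\ref{lem:ex}(ii), $L$ is an absolute constant. Also $\W=\mathcal D$ and $r=1$.

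\begin{theorem}[Accuracy]\label{thm:lbacc}
For an absolute $c>0$, no $\eps$-JDP mechanism is $c\min\{1,\frac mn+\frac{m^2}{n^2\eps^2}\}$-accurate, even if all agents are truthful.
\end{theorem}

Theorem~\ref{thm:lbacc} follows from the usual Fano and packing arguments~\cite{HT,ASZ}. The main result of this section concerns payments.

\begin{theorem}[Budget]\label{thm:lbbudget}
Let $\Delta\in(0,1]$ on the sphere, or let $d\ge4$ and $\Delta=2/\sqrt d$ on the cube. Take any prior, any mechanism and any profile of threshold strategies. If no agent with $c_i\le\tau$ gains from a lie of size $\Delta$ about her covariates, then
\[
\mathcal B\ge\frac23(1-\alpha)\frac{n\tau F(\eps)}{\Delta^2}.
\]
\end{theorem}

So Theorem~\ref{thm:budget} is tight. Letting $\Delta\to0$ on the sphere shows that, with continuous covariates, no finite budget makes the truth an exact best response.

\begin{corollary}[The price of unverifiable covariates]\label{cor:price}
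Consider the cube with $k=d\ge4$ and the uniform prior on the unit ball. Let $n\ge C(d^3+d^2/\eps)$ and $\alpha\le c/d$, for suitable absolute constants. Among $\eps$-JDP mechanisms in which threshold profiles are $0$-Bayesian Nash equilibria, the least budget is
\[
\Theta(n\tau F(\eps))\ \text{ with verified covariates},\qquad \Theta(d\,n\tau F(\eps))\ \text{ without}.
\]
Mechanism~\ref{mech} attains both, with error $O(d/n+d^2/(n\eps)^2+\alpha^2)$.
\end{corollary}

\begin{remark}
Several limitations remain. For continuous reports we control one round of best responses, and we do not prove that an accurate exact equilibrium exists. As in~\cite{CIL,QLW,Zhu}, we do not exclude uninformative equilibria. The strict incentive does not cover lies between two records outside $\W$, which the estimator ignores. Our accuracy proof uses the full model~\eqref{eq:glm}, whereas the analysis of heavy-tailed least squares in~\cite{QLW} uses only the conditional mean and fourth moments. Finally, the payments require integrals against the prior, and our convex estimator loses a factor of $d$.
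\end{remark}

\appendix

\section{Supporting Lemmas}

\begin{lemma}[\cite{MT}]\label{lem:em}
Suppose changing one record changes a score $T(\theta)$ by at most $a$ at every $\theta$. Then sampling with density proportional to $e^{-\eps T/(2a)}$, against a fixed measure for which this is integrable, is $\eps$-DP.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1 and Proposition 1]{MW}}]\label{lem:mw}
Consider a Bayesian game with finitely many players, finite action sets, complete separable metric type spaces and bounded measurable payoffs. If the joint law of the types is absolutely continuous with respect to the product of its marginals, there is an equilibrium in randomized strategies.
\end{lemma}

\begin{lemma}\label{lem:vc}
Let $t_i=(x_i,y_i)$, $i\le N$, be i.i.d.\ and let $f$ be measurable with $|f|\le1$. For an absolute constant $C$,
\[
\E\sup_{v\in V,\,a\in\R}\Big|\frac1N\sum_{i}f(t_i)\mathbf 1_{\{\ip{x_i}v>a\}}-\E f(t_1)\mathbf 1_{\{\ip{x_1}v>a\}}\Big|^2\le\frac{Cm}N .
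\]
\end{lemma}

\begin{lemma}\label{lem:hell}
Let $q,q'$ be probability densities, $H^2=\int(\sqrt{q'}-\sqrt q)^2$ and $|f|\le1$. Then $|\int f(q'-q)|\le H^2+2H(\int f^2q)^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:power}
Let $\xi,\xi'$ be vectors. Let $j$ be odd, or let $j=2$ and $\ip\xi{\xi'}\ge0$. Then, for some $c>0$ depending only on $j$,
\[
\max_{\|z\|=1}|\ip\xi z^j-\ip{\xi'}z^j|\ge c\|\xi\|^{j-1}\|\xi-\xi'\|.
\]
\end{lemma}

\section{Proofs of Supporting Lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:vc}]
Let $k'=\min\{2k,d\}$. Half-spaces that use a fixed set of $k'$ coordinates have VC dimension $k'+1$. If our class shatters $j>k'$ points, Sauer's lemma gives $2^j\le\binom d{k'}(ej/(k'+1))^{k'+1}$, so $j\le Cm$. Multiplying by $f$ does not increase empirical $L^2$ covering numbers. Symmetrization and Dudley's inequality, as in~\cite[Theorem 8.3.23]{Ver}, therefore bound the mean of the supremum by $C\sqrt{m/N}$. One record changes the supremum by at most $2/N$, so its variance is $O(1/N)$ by the Efron--Stein inequality.
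\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:hell}]
Write $q'-q=(\sqrt{q'}-\sqrt q)^2+2\sqrt q(\sqrt{q'}-\sqrt q)$ and apply Cauchy--Schwarz to the second term.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:power}]
For any vectors $v_1,v_2$ there is a unit $z$ with $|\ip{v_l}z|\ge\|v_l\|/\sqrt2$ for $l=1,2$: bisect the smaller angle between their lines. For $j=2$, apply this to $\xi-\xi'$ and $\xi+\xi'$, and use $\|\xi+\xi'\|\ge\|\xi\|$. For odd $j$, the polynomial $(1-a^j)/(1-a)$ has a positive minimum on $\R$, so $|a^j-b^j|\ge c|a|^{j-1}|a-b|$. Apply the first observation to $\xi-\xi'$ and $\xi$.
\end{proof}

\section{Omitted Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ex}]
(i) For each unit $v_0$ there is $K\ge1$ with $\PP(\|x\|\le K,\ |\ip x{v_0}|>2/K)\ge1/K$. On this event, $|\ip xv|>1/K$ whenever $\|v-v_0\|<K^{-2}$. Cover the sphere by finitely many such neighborhoods, and take $L$ at least $\max\{1,\tau_\theta\}$ times the largest $K$.

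(ii) The Paley--Zygmund inequality gives $\PP(\ip xv^2\ge\kappa_2/2)\ge\kappa_2^2/(4R_1)$. Markov's inequality gives $\PP(\|x\|>L/s)\le\sqrt{R_1}/L^2$ and $\PP(|\ip x\theta|>L)\le\sqrt{R_1}\tau_\theta^2/L^2$. Take $L$ large.

(iii) For the first claim, take $s$ so that the density is bounded below on the ball of radius $2s$, and integrate out the orthogonal directions. For the second, the projection of $\sqrt d\,\theta^*$ onto a plane has density $\frac1{2\pi}(1-\|z\|^2/d)^{(d-2)/2}$. This is at least $e^{-1/2}/(2\pi)>\frac1{11}$ on the unit disc, and $\E\|z\|\le\sqrt2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sens}]
The weight $w$ vanishes outside $\W$, and on $\W$ we have $|y-B'|\le4L$. This gives the first two claims. The bound $2/N$ follows, because maxima and minima preserve uniform bounds on differences.

Truncating $y$ to $[-2L,2L]$ in the last factor of $\psi_{\theta,v}$ does not change the function. After this change, all factors are bounded and $C$-Lipschitz in $(x,y)$, by~\eqref{eq:unbiased} and $\|\theta\|\le\tau_\theta$. Hence $|\psi_{\theta,v}(t)-\psi_{\theta,v}(t')|\le C\min\{1,\|x-x'\|+|y-y'|\}$. In a symmetric family $B'$ is odd, so $\psi_{\theta,v}(-t)=\psi_{\theta,v}(t)$. Since $s\le1$, the bound $C\rho/s$ follows.
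\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:score}]
Let $\mathcal E_1=\max_{v\in V}|\frac1N\sum_i\psi_{\theta^*,v}(t_i)|$. We have $\clip(a)=\int_0^1(\mathbf 1_{\{a>z\}}-\mathbf 1_{\{-a>z\}})\,dz$. Hence~\eqref{eq:unbiased} and Lemma~\ref{lem:vc}, with $f=w\cdot(y-B'(\ip x{\theta^*}))/(4L)$, give $\E\mathcal E_1^2\le Cm/N$.

Call a record \emph{$v$-good} if $\|x\|\le L/s$, $|\ip x{\theta^*}|\le L$, $|y|\le L$ and $|\ip xv|>1/L$. Such a record has weight $1$. By Assumption~\ref{as:x}, a record is $v$-good with probability at least
\[
p_1=\frac1L\min_{|a|\le L}\int_{[-L,L]}e^{ya-A(a)}\nu(dy)>0 .
\]
By Lemma~\ref{lem:vc} there is $U\ge0$ with $\E U^2\le Cm/N$ such that, for all $v\in V$, the fraction of $v$-good records is at least $p_1-U$.

Let $\theta\in\Theta$ with $R=\|\theta-\theta^*\|\in(0,2\tau_\theta]$, and let $v=(\theta^*-\theta)/R\in V$. Then
\[
\psi_{\theta,v}-\psi_{\theta^*,v}=\frac{w}{4L}\clip(\ip xv)\Big(B'(\ip x{\theta^*})-B'(\ip x{\theta^*}-R\ip xv)\Big).
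\]
This is nonnegative for every record, as $B'$ is increasing. For a $v$-good record it is at least $cR$, where $c=(4L^3)^{-1}\min_{|a|\le L+2\tau_\theta}B''(a)$. Thus $S(\theta;D)\ge cR(p_1-U)-\mathcal E_1$. Take $c_0=\min\{1,cp_1\}$ and $\mathcal E=\mathcal E_1+2c\tau_\theta U$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sep}]
Constants in this proof depend only on $\nu,L,b_0,r,\Lambda$. Write $\rho=\rho(t,t')$ and assume $\rho>0$. Put $\xi=sx$ and $\xi'=sx'$, so $r\le\|\xi\|\le2L$. We work in a subspace of dimension $\min\{d,2\}$ that contains $\xi$ and $\xi'$, and call its balls discs. Let $\mu$ be the prior law of the projection $z$ of $\theta/s$, and let
\[
\ell_t(z)=y\ip\xi z-A(\ip\xi z),\qquad f_t=e^{\ell_t}\Big/\int e^{\ell_t}d\mu .
\]
The posterior given $t$ has density $f_t(z)$ with respect to the prior, and likewise for $t'$. In a symmetric family, replacing $t'$ by $-t'$ changes neither $\ell_{t'}$ nor $\rho$, so we may choose this sign separately in each step.

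We have $|\ell_t|\le C$ on the unit disc and $e^{\ell_t}\le\Lambda$ on the support of $\mu$. As the prior is spread, $c\le\int e^{\ell_t}d\mu\le\Lambda$. So $f_t\ge c$ on the unit disc, and $f_t\le M$ on the support of $\mu$ for a constant $M$.

\smallskip\noindent\textbf{Step 1:} \emph{$\int|f_t-f_{t'}|\,d\mu\le C\rho$.}
This is trivial if $\rho=1$. Otherwise we may assume $\rho=\|\xi-\xi'\|+|y-y'|$, and then $\|\xi'\|,|y'|\le3L$. Hence
\[
\int|e^{\ell_t}-e^{\ell_{t'}}|\,d\mu\le\Lambda\rho\int(1+\|z\|)\,d\mu\le C\rho .
\]
Normalizing multiplies this bound by at most $2/\int e^{\ell_t}d\mu$.

\smallskip\noindent\textbf{Step 2:} \emph{Let $\Psi=\ell_t-\ell_{t'}$. The unit disc contains two discs of constant radius $r_0$ such that the values of $\Psi$ on one exceed its values on the other by at least $c\rho$.}

Let $T$ be a large constant. Since $A(a)\to\infty$ as $|a|\to\infty$, there is a constant $L'\ge2L$ with $A(a/2)+A(-a/2)\ge2T$ for all $a>L'$.

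Suppose first that $\|\xi'\|>L'$. Let $v=\pm\xi'/\|\xi'\|$ and write $\ell_{t'}(z)=\varphi(\ip vz)$. The function $\varphi$ is concave, $\varphi(0)=0$, and $\varphi(\frac12)+\varphi(-\frac12)\le-2T$. Choose the sign of $v$ so that $\varphi(\frac12)\le-T$. Then $\varphi'\le-2T$ on $[\frac12,\infty)$. So the values of $\ell_{t'}$ on the disc of radius $0.05$ about $0.6v$ exceed those on the disc of radius $0.05$ about $0.9v$ by at least $0.4T$. As $|\ell_t|\le C$, a large $T$ gives a gap of at least $1\ge\rho$ for $\Psi$.

Suppose now that $\|\xi'\|\le L'$. In a symmetric family, arrange $\ip\xi{\xi'}\ge0$ and let $j=2$. Otherwise let $j\ge3$ be the least odd integer with $A^{(j)}(0)\ne0$, which exists by analyticity. Put
\[
\omega=\|\xi-\xi'\|+\|y\xi-y'\xi'\| .
\]
Then $\omega\ge c\rho$. Indeed, this is clear if $\|\xi-\xi'\|\ge r/2$. If not, then $\|\xi'\|\ge r/2$ and $|y-y'|\,\|\xi'\|\le\|y\xi-y'\xi'\|+|y|\,\|\xi-\xi'\|\le2L\omega$.

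Let $Q$ be the Taylor polynomial of $\Psi$ at $0$ of degree $j$. Its homogeneous parts of degrees $1$ and $j$ are
\[
\ip{y\xi-y'\xi'}z\qquad\text{and}\qquad-\frac{A^{(j)}(0)}{j!}\big(\ip\xi z^j-\ip{\xi'}z^j\big).
\]
By Lemma~\ref{lem:power}, one of them has supremum norm at least $c\omega$ on the unit disc. All norms on polynomials of degree at most $j$ in at most two variables are equivalent, so $\max_{\|z\|\le r_1}|Q(z)|\ge c\omega r_1^j$ for all $r_1\le1$. The derivatives in $z$ of $A(\ip\xi z)$ are smooth in $\xi$ on the compact set $\|\xi\|\le L'$, $\|z\|\le1$. Hence the derivatives of $\Psi$ of orders $1$ and $j+1$ are at most $C\omega$ on the unit disc. In particular $|\Psi-Q|\le C\omega r_1^{j+1}$ for $\|z\|\le r_1$. A small constant $r_1\le\frac12$ thus gives a point $z_1$ with $\|z_1\|\le\frac12$ and $|\Psi(z_1)|\ge c\omega$. Since $\Psi(0)=0$ and $\Psi$ is $C\omega$-Lipschitz, discs of a small constant radius about $0$ and $z_1$ have the required property.

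\smallskip\noindent\textbf{Step 3:} \emph{The total variation distance between $\tilde q_t$ and $\tilde q_{t'}$ is at least $c\rho$.}
The function $\log f_t-\log f_{t'}$ differs from $\Psi$ by a constant. So on one of the two discs, say $K$, it has constant sign and absolute value at least $c\rho$. Since $f_t\ge c$ on $K$, the same holds for $f_t-f_{t'}$.

Let $K'$ and $K''$ be the concentric discs of radii $r_0/2$ and $r_0/4$. Let $G$ be standard Gaussian in our subspace, and let $\chi(z)=\PP(z+h_0G\in K')$. For small $h_0$ we have $\chi\ge\frac12$ on $K''$. Outside $K$ we have $\chi\le\PP(h_0\|G\|\ge r_0/2)$. By $\mu(K'')\ge c$ and Step 1,
\[
\Big|\int\chi\,(f_t-f_{t'})\,d\mu\Big|\ge c\rho-C\rho\,\PP(h_0\|G\|\ge r_0/2),
\]
where $c$ and $C$ do not depend on $h_0$. Fix $h_0$ so that the right side is at least $c\rho/2$. The left side is the difference between the probabilities that $\tilde q_t$ and $\tilde q_{t'}$ give to the set of points whose projection lies in $sK'$.

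\smallskip\noindent\textbf{Step 4:}
Let $R=\tilde q_t/\tilde p$ and $R'=\tilde q_{t'}/\tilde p$. Since $f_t\le M$, we have $R\le M$. Where $R>R'$,
\[
R-R'=(g_t-g_{t'})(1+R)(1+R')\le(1+M)^2(g_t-g_{t'}).
\]
By Step 3 and Cauchy--Schwarz, $c\rho\le\int(R-R')_+\,\tilde p\le(1+M)^2\|g_t-g_{t'}\|_{\tilde p}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:priv}]
The density in Step~2 is integrable, since $\tilde S(\theta)\ge\|\theta\|-\tau_\theta-1$. By Lemmas~\ref{lem:sens} and~\ref{lem:em}, each $\hat\theta^b$ is $\eps$-DP. The groups are disjoint, so $(\bar\theta,Z_0,Z_1)$ is $\eps$-DP. The payments $\pi_{-i}$ are functions of this triple and of the reports $\hat D_{-i}$, which gives $\eps$-JDP. This is the billboard argument of~\cite{Hsu}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:truth}]
We use Theorem~\ref{thm:acc}, whose proof below does not involve incentives. Let agent $i$ be in group $1-b$ and hold $t$, and let the others be faithful. Her report does not affect $Z_b$. Let $q'$ be the density of $Z_b$ given her type.

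By Assumption~\ref{as:cost}, her belief about $\theta^*$ is the posterior given $t$, and given $\theta^*$ the estimate $\hat\theta^b$ is independent of her type. So $q'$ and $\tilde q_t$ are the mixtures of $\mathcal N(\hat\theta^b,h^2I)$ and of $\mathcal N(\theta^*,h^2I)$ over the same law of $(\theta^*,\hat\theta^b)$. The squared Hellinger distance is jointly convex, so
\[
H^2:=\int\big(\sqrt{q'}-\sqrt{\tilde q_t}\big)^2\le\E\Big[2-2e^{-\|\hat\theta^b-\theta^*\|^2/(8h^2)}\Big]\le\frac{\delta_0^2}{4h^2}.
\]

Fix a report $t'$ and let $J^2=\int(g_t-g_{t'})^2(\tilde q_t+\tilde p)$. Pointwise, $(1-g)^2\tilde q_t+g^2\tilde p$ equals $(g-g_t)^2(\tilde q_t+\tilde p)$ plus a term free of $g$. Hence $\int(\Phi(t,\cdot)-\Phi(t',\cdot))\,\tilde q_t=J^2$. Up to an additive constant, $\Phi(t,\cdot)-\Phi(t',\cdot)$ equals $f=(1-g_{t'})^2-(1-g_t)^2$, and $|f|\le\min\{1,2|g_t-g_{t'}|\}$. Lemma~\ref{lem:hell} now gives
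\begin{equation}\label{eq:gap}
\E[\Phi(t,Z_b)-\Phi(t',Z_b)]\ge J^2-4HJ-H^2\ge\frac{J^2}2-9H^2\ge\frac12\|g_t-g_{t'}\|_{\tilde p}^2-\frac{3\delta_0^2}{h^2}.
\end{equation}

(a) By~\eqref{eq:gap}, a lie raises the expected payment by at most $3a_2\delta_0^2/h^2$. If $c_i\le\tau$, it saves at most $\tau F(\eps)$ in privacy cost.

(b) Here $3\delta_0^2/h^2\le\frac3{16}\kappa^2\Delta^2$, so $\eta\le\frac52\tau F(\eps)$. Both sides of the inequality in Lemma~\ref{lem:sep} are symmetric in $t$ and $t'$, so it applies when either record is in $\W$. For $\rho=\rho(t,t')\ge\Delta$, by~\eqref{eq:gap} the expected payment falls by at least $a_2\kappa^2\rho^2/4=2\tau F(\eps)\rho^2/\Delta^2$. The privacy saving is at most half of this.

(c) The first claim follows from (b) and separation. For the second, modify the game by fining an agent with $c_i\le\tau$ more than $2a_2+\tau F(\eps)$ whenever her report violates faithfulness. Also divide her utility by $1+c_i$, which makes it bounded and preserves each type's best responses. The action set is $\mathcal D$ or $\mathcal Y$, and is finite. The likelihood in~\eqref{eq:glm} is positive, so the law of a type given $\theta^*$ has the same null sets for every $\theta^*$. The joint law of the types is therefore absolutely continuous with respect to the product of its marginals.

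Lemma~\ref{lem:mw} gives an equilibrium of the modified game. After a change on a null set of types, which affects no other agent's expected payoff, every type plays a best response. Any fined report is strictly worse than the truth, so the profile is faithful. By (b), against this profile the fined reports are worse than the truth even without the fine. Hence the profile is an exact equilibrium of the original game.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:acc}]
Fix $\theta^*$ and a group of size $N\ge n/3$, with true records $D$ and reports $\hat D$. Let $\hat\alpha$ be the fraction of its agents with $c_i>\tau$, so $\E\hat\alpha^2\le\alpha^2+1/N$. By Lemma~\ref{lem:sens}, $|S(\theta;\hat D)-S(\theta;D)|\le2\hat\alpha+Cu/s$ on $\Theta$. Put $\mathcal E'=\mathcal E+2\hat\alpha+Cu/s$. Lemma~\ref{lem:score}, the triangle inequality and $c_0\le1$ give
\[
c_0\|\theta-\theta^*\|-\mathcal E'\le\tilde S(\theta;\hat D)\le\|\theta-\theta^*\|+\mathcal E'\qquad(\theta\in\R^d).
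\]

Let $\zeta=\eps N/4$, $R=\|\hat\theta^b-\theta^*\|$ and $I=\int_{\R^k}e^{-\|z\|}dz$. For $a>0$, the integral of $e^{-a\|\theta-\theta^*\|}$ over a $k$-dimensional subspace is at most $Ia^{-k}$, with equality if the subspace contains $\theta^*$. Therefore, given the types and reports,
\[
\E e^{\zeta c_0R/2}\le e^{2\zeta\mathcal E'}\,\frac{\int e^{-\zeta c_0\|\theta-\theta^*\|/2}\,d\mu_k}{\int e^{-\zeta\|\theta-\theta^*\|}\,d\mu_k}\le e^{2\zeta\mathcal E'}\binom dk\Big(\frac2{c_0}\Big)^k\le e^{2\zeta\mathcal E'+Cm}.
\]
So $\zeta c_0R/2$ exceeds $2\zeta\mathcal E'+Cm+a$ with conditional probability at most $e^{-a}$. The conditional mean of $R^2$ is thus at most $C((\mathcal E')^2+m^2/\zeta^2)$. Taking expectations gives $\E R^2\le\delta_u^2$. The bound for $\bar\theta$ follows by convexity.
\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{thm:ir} and~\ref{thm:budget}]
Since $0\le\Phi\le2$, every payment lies in $[\tau F(\eps),\ \tau F(\eps)+2a_2]$. An agent with $c_i\le\tau$ has cost at most $\tau F(\eps)$.
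\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:convex}]
Let $\ell(\theta;t)=w(t)(B(\ip x\theta)-y\ip x\theta)$. Its gradient has norm at most $G_1=8L^2/s$. Its Hessian is positive semidefinite, of rank at most one, and of norm at most $G_2=16L^4/s^2$. Let $\Gamma=2G_2/\eps$, and draw $\zeta\in\R^d$ with density proportional to $e^{-\eps\|\zeta\|/(4G_1)}$. Let $\theta^\circ$ minimize
\[
\sum_{i\le N}\ell(\theta;\hat D_i)+\frac\Gamma2\|\theta\|^2+\ip\zeta\theta
\]
over $\R^d$, and return its projection onto $\Theta$.

Privacy follows as in~\cite{CMS}. The map $\theta\mapsto\zeta(\theta)=-\sum_i\nabla\ell(\theta;\hat D_i)-\Gamma\theta$ is a diffeomorphism. So the density of $\theta^\circ$ at $\theta$ is the noise density at $\zeta(\theta)$ times $\det(\Gamma I+\sum_i\nabla^2\ell(\theta;\hat D_i))$. Changing one record moves $\zeta(\theta)$ by at most $2G_1$, which changes the first factor by a ratio of at most $e^{\eps/2}$. It changes the determinant by a ratio of at most $1+G_2/\Gamma\le e^{\eps/2}$.

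The error is at most $R=\min\{\|\theta^\circ-\theta^*\|,2\tau_\theta\}$. Let $v$ be the unit vector from $\theta^*$ towards $\theta^\circ$. By convexity, the derivative of the objective at $\theta^*+Rv$ in direction $v$ is nonpositive. As in Lemma~\ref{lem:sens}, replacing the reports by the true records changes the average gradient at this point by at most $C(\hat\alpha+u/s)/s$. Counting $v$-good records as in Lemma~\ref{lem:score} gives
\[
\frac1N\sum_i\ip{\nabla\ell(\theta^*+Rv;D_i)-\nabla\ell(\theta^*;D_i)}v\ge cR(p_1-U).
\]
Hence
\[
R\le C\Big(U+\Big\|\frac1N\sum_i\nabla\ell(\theta^*;D_i)\Big\|+\frac{\hat\alpha+u/s}s+\frac{\Gamma+\|\zeta\|}N\Big).
\]
By~\eqref{eq:unbiased} the gradients at $\theta^*$ have mean zero, so their average has second moment at most $G_1^2/N$. Also $\E\|\zeta\|^2=d(d+1)(4G_1/\eps)^2$. Squaring gives the stated error. The other theorems use only the privacy and the accuracy of Step~2.
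\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:all}]
By Lemma~\ref{lem:ex}(i), Assumption~\ref{as:x} holds with a constant $L$. We have $\alpha=n^{-1/2}$, $\delta_0=O(n^{\beta-1})$ and $\tau F(\eps)=O(n^{-p\beta}\log n)$. Theorems~\ref{thm:priv}--\ref{thm:budget} give the first part. For the second, $\kappa$ and $h$ are constants and $\delta_0=o(n^{-\gamma})$, so Theorem~\ref{thm:truth}(b) applies. It shows that best responses to the threshold profile are $\Delta$-faithful, and $\delta_\Delta^2=O(n^{-2\gamma})$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:discrete}]
Responses are integers. If $\mathcal X\subseteq\mathbb Z^d$, a nonzero value of $\rho$ is at least $s$. With verified covariates, a false Poisson response has size $1$, and a false logistic response has size $\min\{1,2s\|x\|\}$, which is at least $s/L$ in $\W$. So reports are $(s/L)$-separated. Apply Theorems~\ref{thm:truth}(c), \ref{thm:acc} and~\ref{thm:budget}.
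\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lbacc}]
Let $P_\theta$ be the law of one record. Since $A''\le1$ and $\E xx^T=I$, we have $\mathrm{KL}(P_\theta\|P_0)\le\|\theta\|^2/2$ and $\mathrm{TV}(P_\theta,P_0)\le\|\theta\|/2$.

The set $\Theta$ contains $M\ge\max\{16,e^{cm}\}$ points at mutual distance at least $\frac18$. Indeed, a coordinate axis provides $17$ such points, and a volume argument provides $8^k$. For $k\le d/8$, the sparse Varshamov--Gilbert lemma~\cite[Chapter 4]{RiH} provides $(1+d/(2k))^{k/8}$ binary vectors of weight $k$ at Hamming distance at least $k/2$, which we normalize. Take the largest of these sets and scale it by $R\in(0,1]$.

Suppose the mechanism is $R^2/1024$-accurate. The open balls of radius $R/16$ about the $M$ points are disjoint, and $\bar\theta$ falls in the correct one with probability at least $\frac34$. Fano's inequality gives $\frac34\log M\le nR^2/2+\log2$, so $nR^2\ge\log M$.

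Next, samples from $P_\theta^n$ and $P_0^n$ can be coupled to differ in at most $2nR$ records with probability at least $\frac34$. As $\bar\theta$ is $\eps$-DP, each ball has probability at least $\frac12e^{-2nR\eps}$ under $P_0^n$. Summing gives $2nR\eps\ge\log(M/2)$. One of the two inequalities fails for $R=c\min\{1,\sqrt{m/n}+m/(n\eps)\}$ with $c$ small.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lbbudget}]
Let $\omega=\Delta^2/2\le\frac12$. We average over a random lie that forms an exchangeable pair with the truth, as in Stein's method~\cite{Stein}. On the cube, obtain $x'$ from $x$ by flipping a uniformly random coordinate. On the sphere, let $x'=(1-\omega)x+\sqrt{2\omega-\omega^2}\,v$, where $v$ is uniform among the vectors of norm $\sqrt d$ orthogonal to $x$. In both cases $(x,x')$ is exchangeable, $\rho((x,y),(x',y))=\Delta$, and for $\|\theta\|\le1$,
\[
\E[x'\mid x]=(1-\omega)x,\qquad\operatorname{Var}(\ip{x'}\theta\mid x)\le4\omega .
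\]

Fix $x,y,\theta$ and put $a=2y\ip x\theta$. Then $2y\ip{x'}\theta=(1-\omega)a+\zeta$, with $\E\zeta=0$ and $\E\zeta^2\le16\omega$. Since $(\log\sig)''\ge-\frac14$ and $e^z\ge1+z$, for every $a'$ we have
\[
\sig(a'+\zeta)\ge\sig(a')\big(1+\sig(-a')\zeta-\zeta^2/8\big).
\]
Also $\sig((1-\omega)a)\ge(1-\omega)\sig(a)$, by concavity for $a\ge0$ and monotonicity for $a<0$. Together these give
\begin{equation}\label{eq:pair}
\E[\sig(2y\ip{x'}\theta)\mid x]\ge(1-2\omega)(1-\omega)\sig(a)\ge(1-3\omega)\sig(2y\ip x\theta).
\end{equation}

Fix an agent, and let $G(x,y,\theta)\ge0$ be her expected payment for the report $(x,y)$ when $\theta^*=\theta$. Let $(x,y)$ be her true record and let $\bar G=\E G(x,y,\theta^*)$, which we may assume finite. By exchangeability and~\eqref{eq:pair},
\begin{align*}
\E G(x',y,\theta^*)&=\E\sum_{j=\pm1}\sig(2j\ip x{\theta^*})\,G(x',j,\theta^*)\\
&=\E\sum_{j=\pm1}\sig(2j\ip{x'}{\theta^*})\,G(x,j,\theta^*)\ \ge\ (1-3\omega)\bar G .
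\end{align*}
An agent with $c_i=\tau$ saves $\tau F(\eps)$ by reporting $(x',y)$, and by hypothesis she does not gain. So $\bar G\ge\E G(x',y,\theta^*)+\tau F(\eps)$, and hence $\bar G\ge\tau F(\eps)/(3\omega)$. Each agent has $c_i\le\tau$ with probability $1-\alpha$, independently of the data, and payments are nonnegative. Summing over agents gives $\mathcal B\ge(1-\alpha)n\tau F(\eps)/(3\omega)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:price}]
By Lemma~\ref{lem:ex} and Section~\ref{sec:models}, $L$, $b_0$, $r$ and $\Lambda$ are absolute constants, and hence so are $C_1$, $\kappa$ and $h_0$. The conditions on $n$ and $\alpha$ give $\delta_0\le\kappa h_0/(2d)$, so $4\delta_0/(\kappa h)\le2/\sqrt d$. Reports are $(2/\sqrt d)$-separated, and $1$-separated when covariates are verified. All records lie in $\W$, and a report at distance $0$ has the same payment and cost as the truth. Theorems~\ref{thm:truth}(b), \ref{thm:acc} and~\ref{thm:budget}, with $\Delta=2/\sqrt d$ and $\Delta=1$ respectively, give the upper bounds.

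Theorem~\ref{thm:lbbudget} gives $\mathcal B\ge(1-\alpha)dn\tau F(\eps)/6$ without verification. With verification, the truth must pay at least $\tau F(\eps)$ more in expectation than the flipped response, so $\mathcal B\ge(1-\alpha)n\tau F(\eps)$.
\end{proof}

\end{document}
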